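# Tight Core Set Lower Bounds in Two and Three Dimensions for the Away-Step Algorithm for Support Vector Classification

Claude

*Autonomous unpublished manuscript*

We study the Frank-Wolfe algorithm with away steps, as applied by Kumar and Yıldırım to support vector classification. For small $\epsilon$, it approximates the maximum margin within a factor of $1-\epsilon$ using $O(\zeta/\epsilon)$ iterations and support vectors. Here $\zeta$ is the squared ratio of the largest distance between the two classes to the margin. We prove that both bounds are tight for this algorithm in very low dimension, on inputs that have an exact core set of at most three points. For each small $\epsilon$, we construct $\Omega(\zeta/\epsilon)$ well-separated points in the plane, all of which are returned as support vectors. In $\mathbb R^3$, we construct one infinite compact data set on which the algorithm returns $\Theta(\zeta/\epsilon)$ support vectors for every small $\epsilon$. One class is a single point in both constructions, and we prove that no planar input of this kind has the latter property. Finally, we show that linear convergence fails for two concentric circles under the Gaussian kernel.

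*Key words:* Support vector classification, Frank-Wolfe algorithm, away steps, core sets, lower bounds.

*AMS Subject Classification:* 65K05, 90C20, 90C25.

## 1. Introduction

The hyperplane that separates two data sets $\mathcal P,\mathcal Q\subset\mathbb R^n$ with the largest margin is determined by at most $n+1$ data points. Iterative methods approximate it by a combination of the points they have visited, called support vectors. Their number governs the cost of storing and evaluating a kernel classifier.

Kumar and Yıldırım [13] solve this problem by the Frank-Wolfe algorithm [6] with Wolfe's away steps [18, 10]. They prove that it stops after $O(\zeta\log\zeta+\zeta/\epsilon)$ iterations and that its support vectors form an $\epsilon$-core set whose size obeys the same bound. They also establish linear convergence, with constants that depend on the data.

Gärtner and Jaggi [8], following Clarkson [5], show that an $\epsilon$-core set may need $\Omega(\zeta/\epsilon)$ points. Any such example must have dimension $\Omega(\zeta/\epsilon)$. In low dimension one may hope for much more from the algorithm, because away steps are designed to discard unnecessary points. On a finite nondegenerate instance they eventually do so [3]. Beck and Shtern [2] and Wirth, Besançon, and Pokutta [17] guarantee a number of points linear in the dimension, but they add pivoting steps to the algorithm. In this paper, we ask whether the unmodified algorithm benefits from low dimension at all.

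The algorithm-specific lower bounds that we know do not answer this question. Canon and Cullum [4] and Wolfe [18] show that the method *without* away steps zigzags towards an optimal face at a rate of essentially $1/k$. Halbey et al. [11, 12] prove lower bounds for that method on curved sets. With away steps, thin triangles make the linear rate arbitrarily poor [14, 15], but they have only three vertices, and the slow behavior is transient. Garber [7] exhibits points of a spectrahedron at which a single iteration makes little progress. Pokutta [16] constructs one set in Hilbert space that is hard at all iterations. He also proves an $o(1/k)$ rate for the Frank-Wolfe algorithm on compact sets when the solution is the only minimizer of the linearized objective.

We establish the following results. In the first three, $\mathcal Q$ is a single point, so they also apply to the standard away-step algorithm for the minimum-norm point problem.

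1. For each $\epsilon\le1/100$, there is a planar set $\mathcal P$ of at least $\zeta/(25\epsilon)$ points, all of which are returned (Theorem 3.1). The order of magnitude of $\zeta$ can be prescribed. The points are not near-duplicates: their mutual distances are $\Omega(\operatorname{diam}(\mathcal P)/|\mathcal P|)$.

2. For each $\zeta\ge3$, there is one compact set $\mathcal P\subset\mathbb R^3$ on which the algorithm takes $\Theta(\zeta/\epsilon)$ iterations and returns $\Theta(\zeta/\epsilon)$ points for *every* small $\epsilon$ (Theorem 3.2). For all large $k$, the $k$th iterate has relative error $\Theta(\zeta/k)$ and $\Theta(k)$ support vectors. Such a set must be infinite. It has subsets of at most $N$ points on which the bounds persist down to $\epsilon$ of order $\zeta/N$.

3. Dimension three is the smallest possible for the second result. For every compact planar $\mathcal P$, the number of returned points is $o(1/\epsilon)$ along some sequence $\epsilon\to0$ (Theorem 3.3).

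4. Kumar and Yıldırım leave open whether linear convergence survives in an infinite-dimensional feature space. It does for finite data. For two concentric circles and the Gaussian kernel, the error exceeds $1/(k\log^\beta k)$ infinitely often, for every $\beta>2$ (Corollary 3.2).

We use the classical zigzag of [4, 18] to keep the steps short. The planar trajectory is built backwards in time, a device also used in [11]. The main new step is to make the away steps restart the zigzag at every scale, and to show that this cannot sustain large core sets in the plane.

Section 2 recalls the problem and the algorithm. Section 3 proves the four results in the order above, and Section 4 discusses what remains open.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm, and $\operatorname{conv}$ for the convex hull. Sets are denoted by script letters. The superscript $k$ counts iterations and is omitted when no confusion can arise. Arithmetic is exact, as in [13].

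## 2. The Formulation and the Algorithm

### 2.1. The Dual Formulation

Let $\mathcal P$ and $\mathcal Q$ be compact sets whose closed convex hulls are disjoint. The dual problem is to minimize $\Psi=\frac12\|w\|^2$ over the closed convex hull of $\mathcal P-\mathcal Q$. It has a unique solution $w^*$, with value $\Psi^*$, and the maximum margin is $\mu^*=\|w^*\|$. We define
$$\zeta:=\max_{p\in\mathcal P,\,q\in\mathcal Q}\|p-q\|^2/(\mu^*)^2 .$$
A subset of the data is an *$\epsilon$-core set* if its maximum margin is at most $\mu^*/(1-\epsilon)$. It is *exact* if its maximum margin is $\mu^*$.

### 2.2. The Algorithm

By *Algorithm 1* we mean Algorithm 1 of [13]. It maintains finitely supported probability vectors $u$ on $\mathcal P$ and $v$ on $\mathcal Q$, and the iterate $w=\sum u_pp-\sum v_qq$. Points of positive weight are *active*. Initially there are two: a point $q\in\mathcal Q$ nearest to a given point of $\mathcal P$, and a point of $\mathcal P$ nearest to $q$.

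At each iteration, let $p'$ minimize $\langle w,\cdot\rangle$ over $\mathcal P$, and let $q'$ maximize it over $\mathcal Q$. Let $p''$ maximize it over the active points of $\mathcal P$, and let $q''$ minimize it over the active points of $\mathcal Q$. With $z'=p'-q'$ and $z''=p''-q''$, set
$$G_+=\langle w,w-z'\rangle,\qquad G_-=\langle w,z''-w\rangle,\qquad \epsilon^k=\max\{G_+,G_-\}/\|w\|^2 .$$

- If $G_+>G_-$, an *add-iteration* replaces $w$ by $(1-\lambda)w+\lambda z'$, where $\lambda=\min\{1,G_+/\|w-z'\|^2\}$.
- Otherwise, an *away-iteration* replaces $w$ by $(1+\lambda)w-\lambda z''$. Here $\lambda=G_-/\|w-z''\|^2$, reduced if necessary to keep the weights nonnegative.

The weights are updated in the same way as $w$. An iteration is *clipped* if $\lambda$ is smaller than the stated quotient. A clipped away-iteration deactivates a point.

Let $\theta(\epsilon)=\min\{k:\epsilon^k\le\epsilon\}$. The output $\mathcal X(\epsilon)$ is the set of points active at iteration $\theta(\epsilon)$. The iterates do not depend on $\epsilon$, so we speak of a single run. Ties may be broken arbitrarily unless stated otherwise.

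Let $z$ be the vertex used by an iteration and $G$ the corresponding gap. Expanding the square gives
$$\Psi^k-\Psi^{k+1}\ge\tfrac12\lambda^2\|w-z\|^2, \tag{1}$$
and the decrease equals $G^2/(2\|w-z\|^2)$ if the iteration is not clipped.

Theorem 3.1 of [13] states that
$$\theta(\epsilon)=O(\zeta\log\zeta+\zeta/\epsilon) \tag{2}$$
for finite data. This extends to compact data in $\mathbb R^n$, since any finite part of a run is also a run on a finite subset that contains an exact core set.

In Sections 3.1–3.3 we take $\mathcal Q=\{0\}$, and "active point" refers to a point of $\mathcal P$. Then $z'=p'$, $z''=p''$, and $w^0$ is a point of $\mathcal P$ of smallest norm. Moreover, $|\mathcal X(\epsilon)|\le\theta(\epsilon)+2$, and the clipped away-iterations never outnumber the add-iterations.

## 3. The Lower Bounds

### 3.1. A Planar Data Set for a Given Accuracy

We place the data on a flat parabola and let the iterates alternate between its two branches. Fix $\sigma\ge1$ and $\tau\in(0,1/100]$, and put
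$$\alpha=\tau/\sigma,\qquad R=\sigma^2/\tau\ge100,\qquad L=\lfloor R/10\rfloor-1 .$$
Thus $R\alpha=\sigma$ and $R\alpha^2=\tau$. Starting from $\alpha_0=\alpha$ and $\alpha_1=\alpha(1+1/R)$, define $b_0,b_1,\alpha_2,b_2,\alpha_3,\dots$ in this order by
$$b_i=1+\tfrac12R\alpha_{i+1}^2+R\alpha_i\alpha_{i+1}, \tag{3}$$
$$b_{i+1}=b_i\,\frac{1+\alpha_{i+1}^2}{1-\alpha_i\alpha_{i+1}}. \tag{4}$$
When (3) is solved for $\alpha_{i+1}$, we take the positive root.

**Lemma 3.1** *For $0\le i\le L$, the number $d_i:=R(\alpha_{i+1}-\alpha_i)/\alpha$ lies in $[0.4,1]$. Consequently, $\alpha\le\alpha_i<\alpha_{i+1}\le1.1\alpha$ and $1+1.5\tau\le b_i\le1+1.82\tau$.*

*Proof.* The second assertion follows from the bounds on $d_0,\dots,d_i$ and (3). We have $d_0=1$. Assume the lemma up to some $i<L$. Computing $b_{i+1}-b_i$ from both (3) and (4), and dividing by $\alpha\alpha_{i+1}$, we obtain
$$2d_{i+1}+\frac{\alpha}{2R\alpha_{i+1}}\,d_{i+1}^2=\frac{b_i(\alpha_i+\alpha_{i+1})}{\alpha(1-\alpha_i\alpha_{i+1})}-d_i .$$
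The fraction on the right lies in $[2,2.25]$, so the right-hand side lies in $[1,1.85]$. The coefficient of $d_{i+1}^2$ is at most $1/200$, and $d_{i+1}$ is the larger root. Hence $0.49\le d_{i+1}\le0.93$. $\square$

**Theorem 3.1** *Let $\sigma\ge1$, $\epsilon\in(0,1/100]$, and $\mathcal Q=\{0\}$. There is a finite set $\mathcal P\subset\mathbb R^2$ with $0.9\sigma^2\le\zeta\le2.25\sigma^2$ such that*
$$|\mathcal P|\ge\frac{\zeta}{25\epsilon},\qquad \theta(\epsilon)=|\mathcal P|-1,\qquad \mathcal X(\epsilon)=\mathcal P\cup\mathcal Q .$$
*Any two points of $\mathcal P$ are at distance at least $\operatorname{diam}(\mathcal P)/(32|\mathcal P|)$.*

*Proof.* For $0\le i\le L$, define the linear function $\Lambda_i(X,Y)=Y+(-1)^i\alpha_iX$ and the points
$$\bar w^i=\frac{b_i}{1+\alpha_i^2}\big((-1)^i\alpha_i,\,1\big),\qquad p^i=\big((-1)^{i+1}R\alpha_i,\ 1+\tfrac12R\alpha_i^2\big).$$
The point $\bar w^i$ has the smallest norm on the line $\Lambda_i=b_i$, and $\langle\bar w^i,p\rangle/\|\bar w^i\|^2=\Lambda_i(p)/b_i$ for all $p$. The point $p^i$ is the unique minimizer of $\Lambda_i$ on the parabola $Y=1+X^2/(2R)$. Its relative gap is
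$$g_i:=1-\frac{\Lambda_i(p^i)}{b_i}=1-\frac{1-R\alpha_i^2/2}{b_i}\ \ge\ \frac{2\tau}{b_i}.$$
This is strictly increasing in $i$, because $\alpha_i$ and $b_i$ are. The value $g_0$ is continuous in $\tau$, exceeds $\tau$, and tends to zero with $\tau$. We may therefore choose $\tau\in(0,\epsilon)$ with $g_0=\epsilon$. Let
$$\mathcal P=\{\bar w^L,p^1,\dots,p^L\}.$$

Since $\|\bar w^L\|\le1.02<\sqrt2\le\|p^i\|$, the algorithm starts at $\bar w^L$. By Lemma 3.1 and $\alpha^2\le\tau/100$, we have $|\Lambda_i(\bar w^L)-b_L|\le0.03\tau$, and $\Lambda_i\le1+1.85\tau$ on all of $\mathcal P$. Hence, at the iterate $\bar w^i$,
$$G_-/\|\bar w^i\|^2\le0.35\tau/b_i<g_i .$$

For $i\ge1$, the minimizer of $\Lambda_i$ over $\mathcal P$ is $p^i$, and $g_i>\epsilon$. The algorithm therefore performs an add-iteration with $p^i$. Equations (3) and (4) say that $p^i$ and $\bar w^i$ both lie on the line $\Lambda_{i-1}=b_{i-1}$. A comparison of first coordinates shows that $\bar w^{i-1}$ lies strictly between them. Thus $\lambda\in(0,1)$, and the next iterate is $\bar w^{i-1}$.

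At $\bar w^0$, both relative gaps are at most $g_0=\epsilon$. The algorithm stops there with every point active.

Finally, $1\le\mu^*\le1.02$ and $\sigma^2+1\le\max_{\mathcal P}\|p\|^2\le1.21\sigma^2+1.02$, which gives the bounds on $\zeta$. Also,
$$|\mathcal P|=\lfloor R/10\rfloor\ge R/11\ge\zeta/(25\epsilon).$$
By Lemma 3.1, all distances are at least $0.8\alpha=0.8\sigma/R$, whereas $\operatorname{diam}(\mathcal P)\le2.3\sigma$. $\square$

No ties and no away steps occur in this run. The theorem therefore also holds for Gilbert's algorithm [9] with the same starting point.

### 3.2. One Data Set for All Accuracies

The preceding example stops before away steps become attractive. A data set that is hard for every $\epsilon$ cannot avoid them, so we now put them to use.

Let $\delta>0$ be a sufficiently small absolute constant. For $j\ge0$, put
$$y_j=(-1/8)^j\delta,\qquad \delta_j=|y_j|,\qquad H_j=y_j^2,\qquad c_j=(y_j,\,1+y_j^2)\in\mathbb R^2 .$$
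For $j\ge1$, let $\mathcal C_j$ be the circle with center $c_j$ and radius $\delta_j^3$. For $\sigma\ge1$, define the compact sets
$$\mathcal K=\{(0,1)\}\cup\bigcup_{j\ge1}\mathcal C_j,\qquad \mathcal P=\{p^0\}\cup\big(\{-\sigma,\sigma\}\times\mathcal K\big),\qquad p^0=(0,c_0).$$
We say that $p^0$ has *level* $0$ and that the points of $\{\pm\sigma\}\times\mathcal C_j$ have *level* $j$. A point is on the *left* or on the *right* according to the sign of its first coordinate.

Every point of $\mathcal P$ has third coordinate at least $1$. Hence $w^*=(0,0,1)$, and the points $(\pm\sigma,0,1)$ form an exact core set together with the origin. The algorithm starts at $p^0$. We will show that it moves half of the weight from level $j$ to level $j+1$ by short add-iterations, removes level $j$ by away-iterations, and then repeats.

In this section, implied constants are independent of $j$, $\sigma$, and $\delta$ until $\delta$ is fixed. Write $w=(x,\omega)$ with $\omega=(y,1+\eta)$, and set $\gamma(c)=\langle\omega,\omega-c\rangle$. For $p=(s\sigma,c)$ with $s=\pm1$,
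$$\langle w,w-p\rangle=x^2-s\sigma x+\gamma(c). \tag{5}$$
Let $\Delta(t)=(135-81t)/64$, which is at least $27/32$ on $[0,1]$.

**Lemma 3.2** *Suppose that all active points have level $j$, $j+1$, or $j+2$, and let $t$ be the total weight of level $j+1$. Then $\gamma$ is not maximized at a level below $j$, and $|\gamma|\le3H_j$ at all other levels and at $(0,1)$.*

*If level $j+2$ has weight zero, then:*

*(a) $\gamma/H_j$ equals $-t\Delta(t)+O(\delta_j)$ at level $j$, and $(1-t)\Delta(t)+O(\delta_j)$ at level $j+1$.*

*(b) If $t\le3/4$, the only maximizer of $\gamma$ is $c_{j+1}-\delta_{j+1}^3\,\omega/\|\omega\|$.*

*(c) If $t\ge3/4$, then $\max\gamma\le H_j/3$.*

*If instead we assume only that $t=1-O(\delta)$, then:*

*(d) Up to $O(\delta)$, the values of $\gamma/H_j$ at levels $j$, $j+1$, $j+2$ are $-27/32$, $0$, $135/4096$, respectively. The maximum is attained only at level $j+2$.*

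*Proof.* Let $m=y/y_j$, so that $|m|\le1+O(\delta_j^2)$, and let $\varphi(z)=mz+z^2$. Consider a point $c$ of level $i$ and put $z=y_i/y_j$. For $c=(0,1)$, put $z=0$. If $i\ge j$ or $c=(0,1)$, then
$$\langle\omega,c\rangle-(1+\eta)=H_j\big(\varphi(z)+O(\delta_j)\big). \tag{6}$$
If $i<j$, then $|z|\ge8$, and the left-hand side is at least $H_j(z^2-2|z|-2\delta z^2)>0$. Such a point has a smaller value of $\gamma$ than $(0,1)$.

The number $\langle\omega,\omega\rangle$ is the weighted average of $\langle\omega,c\rangle$ over the active points. Since $\varphi$ varies by at most $9/4+O(\delta_j^2)$ on $[-1,1]$, the first assertions follow.

In (a)–(c), we may replace $m$ by $1-9t/8$ within the error in (6). Then $\varphi(1)-\varphi(-1/8)=\Delta(t)$, which proves (a).

If $t\le3/4$, then $m\ge5/32$. Every remaining candidate $z\ne-1/8$ satisfies $z\ge-1/512$. Hence
$$\varphi(z)-\varphi(-1/8)\ge\frac{63m}{512}-\frac1{64}\ge\frac{59}{16384}.$$
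The maximizer thus lies on $\mathcal C_{j+1}$, which proves (b).

If $t\ge3/4$, then $|m|\le5/32$. The weighted average of $\varphi$ is $m^2+1-63t/64$, and $\varphi\ge-m^2/4$. The difference is less than $0.3$, which proves (c).

In (d), we may replace $m$ by $-1/8$ with error $O(\delta)$. Then $\varphi$ takes the values $7/8$, $1/32$, and $-7/4096$ at the three levels. It is at least $-1/32768$ at all later levels and at $z=0$. $\square$

The next lemma shows that the first coordinate keeps every step short.

**Lemma 3.3** *Suppose that all active points have level $j$, $j+1$, or $j+2$, and that $\sigma|x|\le512H_j$. Then $\epsilon^k$ and $\Psi^k-\Psi^*$ are $\Theta(H_j)$. If the iteration uses a point $(s\sigma,c)$, then $\lambda=O(H_j/\sigma^2)$, and the new first coordinate $x^+$ satisfies*
$$\sigma|x^+|\le\max\{\sigma|x|,\,4H_j\}.$$
*If, in addition, the iteration is not clipped, then $\Psi$ decreases by $\Omega(H_j^2/\sigma^2)$ and*
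$$s\sigma x^+=\gamma(c)+O(H_j^2),\qquad \sigma|x^+|\le4H_j. \tag{7}$$

*Proof.* We have $H_{j+2}/2\le\eta\le2H_j$ and $\Psi-\Psi^*=\eta+(x^2+y^2+\eta^2)/2$. Furthermore, $G_+\ge\gamma((0,1))\ge\eta$, and $G_\pm=O(H_j)$ by (5) and Lemma 3.2. This proves the first assertion.

Put $\xi=sx$ and $e=\|\omega-c\|^2=O(H_j)$. The squared distance from $w$ to $(s\sigma,c)$ is $(\sigma-\xi)^2+e=\Theta(\sigma^2)$. This gives the bounds on $\lambda$ and on the decrease of $\Psi$. An unclipped line search, in either direction, yields
$$sx^+=\frac{\gamma(c)(\sigma-\xi)+\xi e}{(\sigma-\xi)^2+e},$$
which implies (7). A clipped iteration ends between the old value and this one. $\square$

**Lemma 3.4** *The run splits into consecutive phases $0,1,2,\dots$ with the following properties. The hypotheses of Lemma 3.3 hold throughout phase $j$. Phases $0,\dots,j$ together contain $\Theta(\sigma^2/H_j)$ iterations. For $j\ge1$, every iterate of phase $j$ has $\Omega(\sigma^2/H_j)$ active points.*

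*Proof.* Phase $j$ ends when the last point of level $j$ is deactivated. While Lemma 3.3 applies with a fixed $j$, there can be only $O(\sigma^2/H_j)$ unclipped iterations. Add-iterations are never clipped, and clipped away-iterations do not outnumber them. Hence each stage below is finite, and the upper bound on the number of iterations will follow by summation.

**Phase 0.** Let $t$ be the weight of level 1. While $t\le3/4$, add-iterations use level 1 by Lemma 3.2(b). By (5) and Lemma 3.2(a), no away-iteration uses level 1, and the away gap of $p^0$ is $H_0(t\Delta(t)+O(\delta))$. After an add-iteration, (7) gives
$$G_+=H_0\big(2(1-t)\Delta(t)+O(\delta)\big).$$
Thus the run begins with add-iterations until $t=2/3+O(\delta)$, followed by an away-iteration with $p^0$.

Removing $p^0$ entirely would produce a point $\tilde w$ with first coordinate $x/t$. By Lemma 3.2(a),
$$\langle\tilde w,p^0-\tilde w\rangle=H_0(\Delta(1)+O(\delta))>0 .$$
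The objective is therefore still decreasing at $\tilde w$, so $p^0$ is indeed removed. The new first coordinate satisfies $\sigma|x/t|\le8H_0=512H_1$.

Define the *imbalance* $r_i$ of an active level $i\ge1$ as its right weight minus its left weight, divided by its total weight. From now on,
$$x/\sigma=\text{total right weight}-\text{total left weight}. \tag{8}$$

We prove by induction that phase $j\ge1$ starts with only levels $j$ and $j+1$ active, with $\sigma|x|\le512H_j$, and with
$$\max\{|r_j|,\,t\}\le C_0(\delta_0+\dots+\delta_{j-1}). \tag{9}$$
Here $t$ is the weight of level $j+1$. We first choose a large constant $C_1$, used below, then $C_0$, and finally $\delta$, so that the right-hand side of (9) is at most $1/10$. The case $j=1$ follows from (8). Phase $j$ has four stages.

**Stage 1: $t<1/2-C_1\delta_j$.** By (5) and Lemma 3.2(a),
$$G_+-G_-\ge H_j\big((1-2t)\Delta(t)-O(\delta_j)\big)>0 .$$
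Every iteration thus adds a point of level $j+1$, and $r_j$ does not change. After the first of them, $\sigma|x|\le4H_j$. Lemma 3.3 preserves this bound for the rest of the phase.

**Stage 2: $|t-1/2|\le C_1\delta_j$.** As long as level $j$ is active on both sides, Lemma 3.2(a) shows that $p''$ has level $j$. Each iteration then adds to level $j+1$ or moves away from level $j$. In both cases $t$ increases by at least $\lambda/3$, so the step sizes in this stage sum to $O(\delta_j)$.

The weight of each level on each side therefore changes by $O(\delta_j)$. In particular, level $j$ does remain active on both sides. At the end of the stage, $t=1/2+O(\delta_j)$, and (8) gives
$$r_{j+1}=-r_j+O(\delta_j), \tag{10}$$
where $r_j$ denotes the imbalance at the start of the phase.

**Stage 3: $t>1/2+C_1\delta_j$, and level $j$ is active on both sides.** Now
$$G_-\ge\sigma|x|-x^2+H_j\big(t\Delta(t)-O(\delta_j)\big),\qquad G_+=\sigma|x|+x^2+\max\gamma .$$
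If $t\le3/4$, then $G_->G_+$ by Lemma 3.2(a) and (b). If $t>3/4$, the same follows from Lemma 3.2(c), since $t\Delta(t)>0.6$. Every iteration thus moves away from level $j$. This increases $t$ and leaves $r_{j+1}$ unchanged.

**Stage 4: level $j$ is active on one side only, say the right.** We claim that every iteration either moves away from level $j$ or adds a right point of level $j+2$. As long as this has been so, $r_{j+1}$ is unchanged and all weight outside level $j+1$ is on the right. By (8),
$$1-t=x/\sigma-t\,r_{j+1}\le|r_{j+1}|+4H_j=O(\delta), \tag{11}$$
so Lemma 3.2(d) applies to the next iteration.

A point of level $j+1$ or $j+2$ has away gap at most $\sigma|x|+O(\delta H_j)<G_+$, so no away-iteration uses it. If $x\ge0$, a right point of level $j$ has away gap $\sigma x+H_j(27/32+O(\delta))>G_+$. Add-iterations therefore occur only when $x<0$, and they use right points of level $j+2$. This proves the claim.

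At the end of Stage 4, only levels $j+1$ and $j+2$ can be active, and $\sigma|x|\le4H_j\le512H_{j+1}$. The constant in (10) does not depend on $C_0$. Hence (10) and the first inequality in (11) give (9) for $j+1$. The induction is complete.

**Counting the active points.** Consider the add-iterations of Stage 1 of phase $j$, or those of phase 0 if $j=0$. They increase $t$ by at least $1/4$ in steps of size $O(H_j/\sigma^2)$, so there are $\Omega(\sigma^2/H_j)$ of them.

Each moves $\omega$ towards a point on the other side of the axis $y=0$, without crossing that axis. Hence $\omega/\|\omega\|$ rotates strictly monotonically, and the added points are distinct by Lemma 3.2(b). No away-iteration uses these points before Stage 2 of phase $j+1$, by which time the next such group has been added. This proves the remaining assertions. $\square$

**Theorem 3.2** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For every $\zeta\ge3$, there is a compact set $\mathcal P\subset\mathbb R^3$ such that $(\mathcal P,\{0\})$ has parameter $\zeta$, has an exact core set of three points, and satisfies*
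$$\frac{c\,\zeta}{\epsilon}\le|\mathcal X(\epsilon)|\le\theta(\epsilon)+2\le\frac{C\zeta}{\epsilon}\qquad\text{for all }\epsilon\in(0,\epsilon_0]. \tag{12}$$
*For every $k\ge C\zeta$, the $k$th iterate has at least $ck$ active points, and $c\zeta/k\le(\Psi^k-\Psi^*)/\Psi^*\le C\zeta/k$.*

*Proof.* Fix $\delta$, and take $\sigma^2=\zeta-\max_{\mathcal K}\|\cdot\|^2$, which lies in $[\zeta/3,\zeta]$. By Lemmas 3.3 and 3.4, an iterate $k$ of phase $j\ge1$ has the following properties:

- Both $k$ and the number of active points are $\Theta(\zeta/H_j)$.
- Both $\epsilon^k$ and $\Psi^k-\Psi^*$ are $\Theta(H_j)$.

Since phase 0 has $O(\zeta)$ iterations, the last assertion follows.

If $\epsilon_0$ is a small enough multiple of $H_0$, the algorithm stops in some phase $j\ge1$, so $\epsilon=\Omega(H_j)$. It did not stop in phase $j-1$, so $\epsilon=O(H_j)$. This proves (12). $\square$

**Corollary 3.1** *Suppose that ties are broken lexicographically. For every $\zeta\ge3$ and $N\ge4$, there is a set $\mathcal P$ of at most $N$ points in $\mathbb R^3$ such that $(\mathcal P,\{0\})$ has parameter in $[\zeta-1,\zeta]$ and satisfies (12) for all $\epsilon\in[2C\zeta/N,\epsilon_0]$.*

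*Proof.* Keep $p^0$, the points $(\pm\sigma,0,1)$, and the points $p'$ of iterations $0,\dots,N-4$. The run and its gaps are unchanged through iteration $N-4$. In the stated range, $\theta(\epsilon)\le N/2-2\le N-4$. $\square$

### 3.3. Necessity of the Third Dimension

In Section 3.2, one coordinate produces the zigzag, and another selects a level only a constant factor closer to optimality. In the plane, a single coordinate must do both. The newly added points are then far closer to the optimal supporting line than the iterate is. We show that this forces the pattern to break down.

**Theorem 3.3** *Let $\mathcal P\subset\mathbb R^2$ be compact with $0\notin\operatorname{conv}(\mathcal P)$, and let $\mathcal Q=\{0\}$. Then $\liminf_{\epsilon\to0}\epsilon\,|\mathcal X(\epsilon)|=0$.*

*Proof.* Suppose that $|\mathcal X(\epsilon)|\ge c/\epsilon$ for some $c>0$ and all small $\epsilon$. Normalize so that $w^*=(0,1)$. Write data points as $p=(a,1+h)$ and iterates as $w=(x,1+\eta)$. We call $h\ge0$ the *height* of $p$. Then
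$$\langle w,p-w\rangle=x(a-x)+(1+\eta)(h-\eta). \tag{13}$$

We have $w^*\notin\mathcal P$, since otherwise the algorithm would start there and stop. Hence the points of height zero span a segment $[a_-,a_+]\times\{1\}$ with $a_-<0<a_+$. By compactness, $|a|$ is bounded away from zero for points of small height, and the distance from $a$ to $[a_-,a_+]$ tends to zero with $h$. A point is *left* if $a<0$ and *right* if $a>0$.

Comparing $p'=(a,1+h)$ with the endpoints of the segment gives
$$\begin{aligned}
x>0&\ \Rightarrow\ a\le a_-\ \text{ and }\ h\le|x|\,|a-a_-|,\\
x<0&\ \Rightarrow\ a\ge a_+\ \text{ and }\ h\le|x|\,|a-a_+|,\\
x=0&\ \Rightarrow\ h=0 .
\end{aligned} \tag{14}$$
In particular, $h=o(|x|)$ as $x\to0$.

By (2), there is $A>1$ such that, for all small $\epsilon$, at least $c/(2\epsilon)$ add-iterations occur in $[\theta(A\epsilon),\theta(\epsilon))$. Fix a large integer $J$. Put $\epsilon_j=\epsilon A^{-j}$, and call $[\theta(\epsilon_{j-1}),\theta(\epsilon_j))$ *window $j$*. Below, $o(\cdot)$ refers to $\epsilon\to0$ with $J$ fixed. All other implied constants are independent of $J$ and $\epsilon$.

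**Step 1: upper bounds.** By (13), $G_+\ge\min\{|a_-|,a_+\}|x|+\eta$. At iteration $\theta(\epsilon_j)$, therefore, $|x|$ and $\eta$ are $O(\epsilon_j)$. The bound on $G_-$ then shows that all active heights are $O(\epsilon_j)$ at that iteration.

While $|x|$ and the active heights are $O(\epsilon)$, the unconstrained line search with a point $(a,1+h)$ has step size $O(\epsilon)$. By orthogonality, it ends at the first coordinate
$$\hat x=(1+o(1))(\eta-h)/a. \tag{15}$$
Add-iterations are thus unclipped, and a clipped away-iteration ends between $x$ and $\hat x$.

It follows by induction from (14) and (15) that $|x|$ and the active heights remain $O(\epsilon)$ from iteration $\theta(\epsilon)$ on. Moreover, all points added from then on have height at most some $\nu=o(\epsilon)$. Call a point *flat* if $h\le\nu$.

**Step 2: a lower bound.** Every add-iteration in window $j$ has $\lambda=\Omega(\epsilon_j)$ and decreases $\Psi$ by $\Omega(\epsilon_j^2)$. The whole window therefore decreases $\Psi$ by $\Omega(\epsilon_j)$. Apply this to window $j+1$, and use $\Psi-\Psi^*=\eta+o(\epsilon)$. We obtain a constant $c_1>0$ such that
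$$\eta\ge c_1\epsilon_j\quad\text{for }\theta(\epsilon)\le k\le\theta(\epsilon_j),\ \ 1\le j\le J. \tag{16}$$
Call a point *high* if $h\ge c_1\epsilon_J/2$. For small $\epsilon$, high points are not flat, so none is added from iteration $\theta(\epsilon)$ on. We now consider only windows $1,\dots,J$.

**Step 3: a monotone quantity.** While a high right point is active, no away-iteration uses a flat right point. Indeed, if a flat right point $(a,1+h)$ has a positive away gap, then $x>0$ by (13) and (16). An active high point has positive height $O(\epsilon)$, so for small $\epsilon$ it is not the starting point. By (14), its first coordinate is then at least $a_+\ge a-o(1)$. Its away gap thus exceeds that of the flat point by at least $c_1\epsilon_J/2-o(\epsilon)>0$.

Both sides carry positive weight because $x=o(1)$. Let $f_R$ be the fraction of the right weight carried by points that are not flat. While a high right point is active, the weight updates have the following effects:

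- An iteration that uses a left point does not change $f_R$.
- Adding a right point divides $f_R$ by at least $1+\lambda$.
- Moving away from a right point multiplies $1-f_R$ by at least $1+\lambda$.

In particular, $f_R$ is nonincreasing. The same statements hold for the left side and the corresponding fraction $f_L$.

**Step 4: one side receives few new points.** At iteration $\theta(\epsilon_J)$, we have $\eta\ge c_1\epsilon_J$, and all active heights are $O(\epsilon_J)$. High points therefore carry weight $\Omega(1)$. By symmetry, assume that high right points do.

These points have been active throughout, and the final value of $f_R$ is $\Omega(1)$. By Step 3, the step sizes of all right add-iterations sum to $O(1)$. Call window $j$ *good* if it contains at least $c/(4\epsilon_j)$ left add-iterations. A window that is not good contributes $\Omega(1)$ to the preceding sum, so all but $O(1)$ windows are good.

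**Step 5: the contradiction.** By (14), a left add-iteration requires $x\ge0$. By (15) and (16), there is a constant $c_2>0$ such that, in window $j$, every iteration that uses a left point that is not high has $\hat x\le-c_2\epsilon_j$. In particular, a left add-iteration leaves $x\le-c_2\epsilon_j$. Moving away from a right point decreases $x$.

Consequently, $\max\{x,-c_2\epsilon_j\}$ can increase only in two kinds of iteration: right add-iterations, and away-iterations with high left points. Each increases it by $O(\lambda)$. Between consecutive left add-iterations of window $j$, these two kinds thus have total step size $\Omega(\epsilon_j)$. In each good window, they have total step size $\Omega(1)$.

Now consider the end of the first good window. If no high left point is active, no iteration of the second kind occurs afterwards. Otherwise, Step 3 has applied to the left side so far, and the left add-iterations of this window have made $1-f_L=\Omega(1)$. Since $1-f_L\le1$, Step 3 bounds the total step size of all later iterations of the second kind by $O(1)$.

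Together with Step 4, this shows that only $O(1)$ windows are good. Hence $J=O(1)$, which is false for large $J$. $\square$

### 3.4. Nonlinearly Separable Case

Let the data now lie in a Hilbert space, such as the feature space of a kernel. For finite data, the run takes place in their finite-dimensional span. The linear convergence result of [13, Theorem 3.4] then applies, whatever the dimension of the feature space.

For infinite data, fast convergence requires the algorithm to hit the support vectors exactly. The proof adapts the step size argument of Canon and Cullum [4].

**Theorem 3.4** *Let $\mathcal P$ and $\mathcal Q$ be compact subsets of a Hilbert space with disjoint closed convex hulls, and suppose that $w^*\notin\mathcal P-\mathcal Q$. If*
$$\sum_{k\ge1}\sqrt{(\Psi^k-\Psi^*)/k}<\infty, \tag{17}$$
*then $(u^k,v^k)$ converges in $\ell_1$ to an optimal pair of weights. This pair is carried by points that are active at some finite iteration.*

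*Proof.* The claim is immediate if the run reaches $w^*$. Otherwise, (17) and monotonicity give $\Psi^k\to\Psi^*$, and hence $w^k\to w^*$. By compactness, the distance from $w^k$ to $\mathcal P-\mathcal Q$ is at least some $d>0$ for all large $k$. By (1) and the Cauchy-Schwarz inequality,
$$\sum_{k=K}^{2K-1}\lambda^k\le\frac1d\sqrt{2K(\Psi^K-\Psi^*)}$$
for large $K$, where $\lambda^k$ is the step size of iteration $k$. By (17) and Cauchy's condensation test, the right-hand side is summable over powers of two. Each iteration changes $u^k$ and $v^k$ by at most $2\lambda^k$ in $\ell_1$. Both sequences therefore converge, and their limits represent $w^*$. $\square$

**Corollary 3.2** *Let the two classes be distinct concentric circles in the plane, and use a Gaussian kernel of any bandwidth. For every $\beta>2$, Algorithm 1 satisfies $\Psi^k-\Psi^*>1/(k\log^\beta k)$ for infinitely many $k$.*

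*Proof.* Let $\Phi$ be the feature map. For a finite signed measure $\pi$, the quantity $\|\int\Phi\,d\pi\|^2$ is the integral of $|\hat\pi|^2$ against a positive Gaussian density. The map $\pi\mapsto\int\Phi\,d\pi$ is therefore injective, and in particular $w^*\ne0$.

By convexity, averaging a pair of probability measures over all rotations does not increase the objective. The uniform measures on the two circles are thus optimal. By injectivity and the uniqueness of $w^*$, they form the only optimal pair.

These measures have no atoms. Hence $w^*$ is not a difference of two feature vectors, and the conclusion of Theorem 3.4 fails. The series (17) must diverge, which proves the claim. $\square$

For the related problem of kernel herding, Bach, Lacoste-Julien, and Obozinski [1] showed that the usual sufficient condition for fast convergence fails in infinite dimension. Corollary 3.2 bounds the actual error, and it allows away steps.

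## 4. Concluding Remarks

We have shown that the $O(\zeta/\epsilon)$ bounds of [13] on the iteration count and the core set size cannot be improved for Algorithm 1 by restricting the dimension. They are attained in the plane for each small accuracy, and by one compact set in $\mathbb R^3$ for all small accuracies. These are lower bounds for the algorithm, since exact core sets of at most three points exist in both examples. A bound that depends only on the dimension requires a change to the method, such as the pivoting steps of [2, 17].

Several questions remain. Theorem 3.3 assumes that one class is a single point, and we do not know whether it holds for two arbitrary planar classes. Corollary 3.2 concerns only a subsequence of iterations and gives no bound on the number of support vectors. It would also be interesting to determine whether Theorem 3.2 has an analogue for methods that transfer weight directly between two points.
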